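# Tailored graph ensembles with short loops: the entropy of directed graphs with prescribed degree distribution and feed-forward loop density is uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shannon entropy of sparse random graphs with a prescribed degree distribution, with or without prescribed degree-degree correlations, is given by explicit formulae. We determine what happens when one further number is prescribed: the density of induced feed-forward loops in directed graphs, or of triangles in nondirected ones. For directed graphs with or without prescribed correlations, and for nondirected graphs with prescribed correlations, the leading order of the entropy becomes uncomputable. For every $0<\varepsilon<1/2$, no algorithm can distinguish the finite networks whose tailored ensemble keeps at least a fraction $1-\varepsilon$ of its entropy under the loop constraint from those whose ensemble keeps at most a fraction $\varepsilon$. Each ensemble has bounded degrees, but the bound depends on the network. The proof writes the undecidable subgroup tests of Bowen, Chapman, Lubotzky and Vidick into the degree distributions of partial orders. In the remaining case, nondirected graphs of bounded degree without prescribed correlations, we calculate the entropy per node up to $o(1)$.

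## 1. Introduction

A tailored random graph ensemble reproduces chosen features of an observed network and is otherwise as random as possible. Its entropy measures how much those features reveal about the network. Annibale et al. [1] calculated this entropy for nondirected graphs with prescribed degree distributions and degree-degree correlations, and Roberts, Coolen and Schlitt [2] did so for directed graphs. The latter paper anticipated further formulae for further observables, and named short loops as the priority. For the gene regulation networks that motivated it, the natural first choice is the feed-forward loop [3].

For locally tree-like nondirected graphs the programme has since been carried to arbitrary depth by Bordenave and Caputo [4]. Ensembles with extensively many short loops have proved much harder. They have been studied by statistical mechanical methods [5, 6], and solved for degree two [7]. For regular graphs with many triangles, van der Hoorn, Lippner and Mossel [8] found the leading order of the entropy and proved that the triangles gather into cliques. Aguirre López and Coolen [9] found a similar shattering for general degree distributions, by non-rigorous calculations and simulation.

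Some obstacles are also known. At fixed size it is NP-hard to decide whether given degree correlations and a given triangle count can be realised [10], or whether given degrees can be realised by an acyclic directed graph [11]. These results do not exclude formulae for large system sizes. In refuting the Aldous–Lyons conjecture, Bowen, Chapman, Lubotzky and Vidick [12, 13] proved that the optimal values of certain local tests cannot be computed, and we use their theorem as our source of undecidability. Their tests, however, inspect a large labelled neighbourhood of each point. Our basic ensemble has no labels and no rules on which nodes may be linked. It prescribes a degree distribution and one global number.

The specific results of this paper are as follows.

- It is undecidable whether a given rational polytope contains the degree distribution of a finite partial order (section 3).
- The maximal number of induced feed-forward loops per link allowed by a degree distribution cannot be computed to within any additive constant (section 4.1).
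- No algorithm estimates the fraction of the entropy that survives the loop constraint with a worst-case error below that of the constant guess $1/2$. This is our main result (Theorem 1). It holds for directed graphs, and for nondirected graphs with prescribed correlations.
- For nondirected graphs without prescribed correlations, the entropy has a closed form (section 5).

Every individual ensemble has bounded degrees. The undecidability results concern inputs whose maximum degree is unrestricted.

We use the following conventions. Graphs have no self-links or multiple links, but directed graphs may have reciprocal pairs. A *network* is a nonempty finite graph without isolated nodes. The *class* of a node is its degree $k$, or its pair $(k^{\rm in},k^{\rm out})$. A *loop* is a triangle in a nondirected graph. In a directed graph it is an induced feed-forward loop: three nodes whose links are exactly $x\to y$, $y\to z$ and $x\to z$. A graph $\mathbf c$ has $E(\mathbf c)$ links and $T(\mathbf c)$ loops, and $t(\mathbf c)=T(\mathbf c)/E(\mathbf c)$.

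## 2. Ensembles with controlled degree statistics and loop density

### 2.1. Definition of the problem

We consider four settings:

- **I:** directed graphs, with the degree distribution prescribed;
- **II:** directed graphs, with the degree distribution and correlations prescribed;
- **III:** nondirected graphs, with the degree distribution and correlations prescribed;
- **IV:** nondirected graphs, with the degree distribution prescribed.

The vector $s(\mathbf c)$ lists the number of nodes in each class. In settings II and III it also lists the number of links between each pair of classes (ordered pairs in II). This is the information in the distributions $p$ and $W$ of [2].

Let $\mathbf c$ be a network with $N_0$ nodes, and put $N=nN_0$. Its tailored ensemble $\mathcal G_n(\mathbf c)$ consists of all graphs $G$ on $N$ labelled nodes with
$$s(G)=n\,s(\mathbf c),\qquad T(G)=n\,T(\mathbf c).\tag{2.1}$$
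It contains $n$ disjoint copies of $\mathbf c$, so it is never empty. To allow for measurement errors we also define $\mathcal G_{n,\delta}(\mathbf c)$. Here each equation in (2.1) may be violated by $\delta N$ in the $\ell^1$ norm, and total degrees may not exceed the maximum in $\mathbf c$.

Without the loop constraint, the total entropy is $nE(\mathbf c)\log N$ in leading order [1, 2]. The fraction that survives the constraint is measured by
$$\sigma(\mathbf c)=\liminf_{n\to\infty}\frac{\log|\mathcal G_n(\mathbf c)|}{nE(\mathbf c)\log N},\qquad
\sigma_\delta(\mathbf c)=\limsup_{n\to\infty}\frac{\log|\mathcal G_{n,\delta}(\mathbf c)|}{nE(\mathbf c)\log N}.\tag{2.2}$$
Clearly $0\le\sigma\le\sigma_\delta$. Also $\sigma\le1$, because the number of graphs with $N$ nodes and $E$ links is at most
$$\binom{N^2}{E}\le e^N N^E.\tag{2.3}$$

### 2.2. Main result

**Theorem 1.** *Fix one of the settings I, II, III, and let $0<\varepsilon<1/2$. There is no algorithm that, given a network $\mathbf c$ and a rational $\delta>0$, halts whenever $\sigma_\delta(\mathbf c)\le\varepsilon$ and runs forever whenever $\sigma(\mathbf c)\ge1-\varepsilon$.*

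In particular, for no $\eta<1/2$ is there a computable function that always lies within $\eta$ of $\sigma$. The upper bound in the theorem allows errors and the lower bound does not, so the difficulty is not caused by insisting on exact constraints.

The theorem also applies to searches through proofs. Take $\varepsilon$ rational, and any recursively axiomatised theory that proves only true statements of the form $\sigma(\mathbf c)<1-\varepsilon$. Then there is a network with $\sigma(\mathbf c)\le\varepsilon$ for which the theory cannot prove even this weak bound.

### 2.3. Realisable degree statistics

In settings I–III, call a nonzero, nonnegative, finitely supported vector $s$ on classes of positive degree *balanced* if it passes the following counting check. In setting I, total in-degree must equal total out-degree. In II and III, the link counts at each class must account exactly for the degrees of its nodes.

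**Lemma 1.** *For each balanced integer vector $s$ there is an $n_0$ with the following property. Suppose the nodes of a graph are assigned classes so that no degree exceeds that of its class, and no node or link count exceeds that in $ns$. Then adding nodes, and links between previously unlinked pairs, produces a graph with statistics $(n+n_0)s$.*

The proof is in Appendix B. Such additions destroy no loops. Starting from the empty graph, we also see that every balanced rational vector is proportional to the statistics of a network. For balanced rational $s$ normalised to one link, we may therefore define
$$t^*(s)=\sup\{t(\mathbf c):\ s(\mathbf c)/E(\mathbf c)=s\}.$$
Taking disjoint unions shows that $t^*$ is concave under rational convex combinations.

## 3. Directed graphs with the maximal number of loops

### 3.1. Definition of the problem

Call a path $x\to y\to z$, with $z=x$ allowed, *open* if its nodes do not form a loop. Each loop contains exactly one directed path of length two, so
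$$T=\sum_i k_i^{\rm in}k_i^{\rm out}-\#\{\text{open paths}\}.\tag{3.1}$$
The graphs without open paths are exactly the partially ordered sets (posets), with a link $x\to y$ whenever $x<y$. The in-degree of an element counts the elements below it, and its out-degree counts those above it.

We ask which degree distributions posets can have. Call a distribution $p(d,u)$ of in-degrees $d$ and out-degrees $u$ *approachable* if it is a limit of degree distributions of finite posets with uniformly bounded degrees. Along such a sequence, *almost all* means all but a vanishing fraction of the nodes. Since degrees are bounded, a property of almost all nodes also holds throughout the neighbourhood of any fixed radius of almost every node.

A *test* consists of generators $g_1,\dots,g_r$, a finite set $K$ of words in them and their inverses, and a family $\mathcal A$ of subsets of $K$. A *finite action* assigns to each generator a permutation of a nonempty finite set $X$. A point $x\in X$ *passes* if $\{w\in K:wx=x\}\in\mathcal A$.

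**Theorem A** (Bowen, Chapman, Lubotzky and Vidick). *From a Turing machine $M$ one can compute a test with the following properties. If $M$ halts, there is a finite action in which every point passes. If $M$ does not halt, there is a $\lambda>0$ such that in every finite action at least a fraction $\lambda$ of the points fail.*

This combines Theorems 7.3 and 7.4 of [12]; the latter is proved in [13]. Those papers draw one of finitely many challenges at random. Requiring a point to pass all of them gives the form above.

### 3.2. Writing lists of neighbours into degrees

Let $P$ be a poset with in- and out-degrees at most $k$. Put $Q=k+2$ and $h(x)=k^{\rm out}(x)+1$. Form $\Phi(P)$ by adding, for each $x\in P$, exactly $Q^{h(x)}-1$ new minimal elements, placed below $x$ and below everything above $x$.

The new elements are exactly the sources of $\Phi(P)$, that is, its nodes of in-degree zero. Old elements keep their out-degrees, and their new in-degrees satisfy
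$$k^{\rm in}(x)+1=\sum_{y\in P,\ y\le x}Q^{h(y)}.\tag{3.2}$$
The base-$Q$ digits of (3.2) thus list the out-degrees of the elements $y\le x$ of $P$. The lowest nonzero digit belongs to $x$ itself.

Write ${\rm ds}$ for the base-$Q$ digit sum. The degree distribution $p$ of $\Phi(P)$ satisfies three homogeneous linear conditions.

- **(i)** It is supported on pairs $(0,h)$ with $1\le h\le k+1$, and pairs $(d,u)$ with $u\le k$, $d+1<Q^{k+2}$ and $d+1\equiv Q^{u+1}\pmod{Q^{u+2}}$.
- **(ii)** $p(0,h)=(Q^h-1)\sum_{d>0}p(d,h-1)$ for each $h\ge1$.
- **(iii)** $\sum_{d>0,u}p(d,u)\,{\rm ds}(d+1)=\sum_{d>0,u}p(d,u)(u+1)$.

In (iii), both sides count the pairs $y\le x$ in $P$. These conditions force the encoding on an arbitrary poset.

**Lemma 2.** *Suppose the degree distributions of posets of uniformly bounded degree converge to a distribution satisfying (i)–(iii). Then for almost all non-sources $x$, and every $h$, the coefficient of $Q^h$ in the base-$Q$ expansion of $k^{\rm in}(x)+1$ is the number of non-sources $y\le x$ with $h(y)=h$.*

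*Proof.* A *pendant* of a non-source $x$ is a source below $x$ with out-degree $h(x)$. The elements above a pendant of $x$ are exactly $x$ and those above $x$. Hence no source is a pendant of two elements.

We show by downward induction on $h$ that almost all non-sources with $h(x)=h$ have exactly $Q^h-1$ pendants, and that almost all sources of out-degree $h$ are pendants. By (i), values $h>k+1$ are negligible.

Assume the claim for larger values, and let $h(x)=h$. Non-sources $y<x$ have $h(y)>h$, and sources below $x$ have out-degree at least $h$. For almost all $x$, the sources below $x$ of out-degree greater than $h$ are exactly the pendants of the non-sources $y<x$. Therefore
$$k^{\rm in}(x)=\sum_{y<x\ \text{non-source}}Q^{h(y)}+\#\{\text{pendants of }x\}.$$
By (i), the number of pendants is congruent to $-1$ modulo $Q^h$, so it is at least $Q^h-1$. By (ii), these lower bounds use up almost all sources of out-degree $h$. Equality must then hold for almost all $x$, which completes the induction.

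Thus (3.2) holds for almost all non-sources $x$, with the sum taken over non-sources. A representation of an integer as a sum of powers of $Q$ has at least as many terms as its digit sum, with equality only for the base-$Q$ expansion. The number of pairs of non-sources $y\le x$ is $\sum_y h(y)$. Condition (iii) therefore forces equality for almost all $x$. ∎

We write $\Phi^*$ for the same construction with the order reversed.

### 3.3. Writing a test into a poset

Let $\rho\ge1$ bound the lengths of the words in $K$. Draw an action as a graph with an *arrow* marked $g$ from $x$ to $gx$, for each generator $g$. Greedily give the points labels $\chi$ from a fixed set of $(2r+1)^{2\rho}$ labels, so that distinct points within distance $2\rho$ have different labels. The *chart* of $x$ is the subgraph traced by the words of $K$ from $x$, rooted at $x$.

A *passing pattern* is a rooted graph on a subset of the labels, with arrows marked by generators, such that:

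- at most one arrow of each mark enters, and at most one leaves, each vertex;
- every word of $K$ can be traced from the root;
- the words that return to the root form a member of $\mathcal A$.

We use three kinds of *colours*: point colours $\chi$, arrow colours $(g,\chi,\chi')$, and chart colours, which are the passing patterns. Number them $1,\dots,\Gamma-1$. In any poset, define the colour of an element to be its out-degree modulo $\Gamma$. Call the element a point, arrow or chart according to its colour, and *blank* if its colour is zero.

Blank elements are always *legal*. Other elements are legal under the following rules.

1. A point of colour $\chi$ has above it, for each $g$, exactly one arrow of colour $(g,\chi,\cdot)$ and exactly one of colour $(g,\cdot,\chi)$. It also lies below a chart with root $\chi$.
2. An arrow of colour $(g,\chi,\chi')$ has below it exactly one point of colour $\chi$ and exactly one of colour $\chi'$. These coincide if $\chi=\chi'$.
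3. A chart has below it exactly one point of each vertex colour of its pattern, and at least one arrow of each arrow colour of its pattern.

*From actions to posets.* Suppose every point of an action passes. Place each point below the arrows that meet it, and each point or arrow below the charts that contain it. This is a poset.

Now treat the charts, then the arrows, then the points. Above each element, and above everything below it, add fewer than $\Gamma$ new maximal elements so that its out-degree gives its intended colour. The added elements are blank, and no step changes the out-degree of an element already treated. The resulting poset $P_0$ is entirely legal. Its degrees, and its number of elements per point, have bounds computable from the test.

*From posets to actions.* Conversely, take posets of uniformly bounded degree in which almost all elements are legal and the points form a fraction bounded away from zero. Consider a point $x$ of colour $\chi$ such that everything within distance two is legal. It lies below a unique arrow of some colour $(g,\chi,\chi')$. Define $gx$ to be the point of colour $\chi'$ below that arrow.

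This map is injective. Indeed, rule 1 recovers the arrow from $gx$, and rule 2 recovers $x$ from the arrow. Extend the map to a permutation of all points.

Now suppose everything within distance four of $x$ is legal, and take a chart above $x$ with root $\chi$. Rule 3 identifies the vertices of its pattern with distinct points below the chart, and the root with $x$. Each arrow of the pattern is represented by an element below the chart. By transitivity, the two end points of that element also lie below the chart, so they are the identified points. The action therefore follows the pattern, and $x$ passes. Hence almost all points pass.

### 3.4. Final result for partial orders

**Theorem 2.** *From a Turing machine $M$ one can compute an integer $k$ and a rational polytope $\Pi_M$, possibly empty, of distributions on $\{0,\dots,k\}^2$ with the following properties. If $M$ halts, some finite poset has its degree distribution in $\Pi_M$. If $M$ does not halt, no member of $\Pi_M$ is approachable.*

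*Proof.* Take the test of Theorem A. Put $P_1=\Phi(P_0)$ and $P_2=\Phi^*(P_1)$, choosing both bases from the computable degree bounds. The degree pair of a node of $P_2$ can be decoded in two steps.

First, the node belongs to $P_1$ exactly when its out-degree is positive. Its in-degree is then the same in $P_1$. By the reversed form of (3.2), its out-degree lists the in-degrees of the elements above it in $P_1$. In particular, we learn its degree pair in $P_1$.

Second, a node of $P_1$ belongs to $P_0$ exactly when its in-degree is positive. By (3.2), that in-degree gives its own colour and the colours below it in $P_0$. The listed in-degrees of the elements above it give their colours too. The degree pair in $P_2$ therefore determines whether the node is legal.

Let $\Pi_M$ consist of the distributions for which:

- the reversed conditions (i)–(iii) hold;
- the decoded degree frequencies for $P_1$ satisfy (i)–(iii);
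- every pair in the support with both entries positive decodes to a legal element;
- pairs that decode to points have total frequency at least $\gamma$.

Here $\gamma>0$ is a computable lower bound on the fraction of points in $P_2$. These are finitely many rational linear conditions. If $M$ halts, $P_2$ satisfies them.

Suppose a member of $\Pi_M$ is approachable. Apply the reversed Lemma 2 to the approaching posets and delete their sinks. Then apply Lemma 2 and delete the sources. For almost all remaining elements the decoded information is correct, so almost all are legal, and a positive fraction are points. Section 3.3 gives actions in which almost all points pass. By Theorem A, $M$ halts. ∎

## 4. The entropy in settings I, II and III

### 4.1. The maximal number of loops per link

Theorem 2 by itself yields only a tiny shortage of loops when $M$ does not halt. We now make the shortage per link arbitrarily large.

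With $k$ as in Theorem 2, put $Z=6k+6$. For $0\le u\le k$ define
$$\ell_0(u)=2u+1,\qquad \ell_1(u)=2u+2,\qquad \ell_2(u)=Z-4u-3.$$
These $3(k+1)$ numbers are distinct and lie strictly between $0$ and $Z$.

The *$L$-inflation* of a poset replaces an element with degrees $(d,u)$ by a block of three layers, of sizes $L\ell_0(u)$, $L\ell_1(u)$ and $L\ell_2(u)$. Each layer lies entirely below the next, and blocks are ordered as the original elements were. A node in layer $j$ has *type* $(d,u,j)$ and *nominal degrees*
$$\kappa^{\rm in}=L\Big(Zd+\sum_{i<j}\ell_i(u)\Big),\qquad
\kappa^{\rm out}=L\Big(Zu+\sum_{i>j}\ell_i(u)\Big).\tag{4.1}$$
Their sum $L[Z(d+u+1)-\ell_j(u)]$ exceeds $L$ and determines the type. Types can therefore be identified with classes in all three settings.

**Lemma 3.** *Let $L\to\infty$ along a sequence of directed graphs with $N$ nodes and degrees $O(L)$. Suppose the nodes are assigned types, in proportions converging to $p(d,u)\ell_j(u)/Z$, and that all but $o(N)$ nodes have degrees within $o(L)$ of (4.1). If there are $O(N)$ reciprocal pairs and $O(NL)$ open paths, then $p$ is approachable.*

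The proof is in Appendix A.

Let $\Sigma_L$ be the set of balanced vectors, normalised to one link, whose node counts are proportional to $p(d,u)\ell_j(u)$ for some $p\in\Pi_M$. In setting III we impose two more linear conditions. First, links join only classes with different $\kappa^{\rm out}$; we orient them from the larger value to the smaller. Second, under this orientation, the mean in-degree of each class is its $\kappa^{\rm in}$. In each setting $\Sigma_L$ is a computable rational polytope.

Define the linear function $t_0(s)=\sum_a s_a\kappa_a^{\rm in}\kappa_a^{\rm out}$, where $s_a$ is the node count of class $a$. For any network with normalised statistics $s\in\Sigma_L$, equation (3.1) gives
$$E\,[t_0(s)-t]=\#\{\text{open paths}\}+\sum_i(k_i^{\rm in}-\kappa_i^{\rm in})^2.\tag{4.2}$$
In settings I and II the last sum is zero. In III it arises from summing $k_i^{\rm in}(k_i-k_i^{\rm in})$ over a class, where $k_i$ and the mean of $k_i^{\rm in}$ are fixed.

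If $M$ halts, inflating the poset of Theorem 2 gives, for every $L$, a rational $s^*\in\Sigma_L$ with $t^*(s^*)=t_0(s^*)$. If $M$ does not halt, then
$$\inf_{s\in\Sigma_L\ \text{rational}}\,[t_0(s)-t^*(s)]\longrightarrow\infty\qquad(L\to\infty).\tag{4.3}$$
Otherwise there would be networks, with $L\to\infty$, for which (4.2) is $O(NL)$. Almost all their nodes would have degrees within $o(L)$ of (4.1). A reciprocal pair $x\rightleftarrows y$ makes all paths $x\to y\to z$ open, and there are at least $L$ of these, so there would be $O(N)$ such pairs. Along a subsequence, Lemma 3 would then give an approachable member of $\Pi_M$.

**Theorem 3.** *Fix one of the settings I, II, III, and positive integers $C$ and $k_{\min}$. Consider inputs $(s,\theta)$ with $\theta$ rational and $s$ balanced, rational, normalised and supported on total degrees above $k_{\min}$. No algorithm halts whenever $t^*(s)<\theta-C$ and runs forever whenever $t^*(s)\ge\theta$.*

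*Proof.* Suppose such an algorithm exists. Given $M$ and $L>k_{\min}$, let $s_1,\dots,s_v$ be the vertices of $\Sigma_L$, and let $C_0=\max_i t_0(s_i)$. If $\Sigma_L$ is empty, we already know that $M$ does not halt.

For $m>v$, consider the finitely many grid points $s=\sum_i(m_i/m)s_i$, with nonnegative integers $m_i$ summing to $m$. Run the algorithm on each, with
$$\theta=t_0(s)-C_0v/m.$$
Do this for all pairs $(L,m)$ in parallel, and stop when all runs for one pair have halted. If $M$ does not halt, (4.3) shows that we stop.

If $M$ halts, write $s^*=\sum_i\lambda_i s_i$ as a convex combination, and choose the $m_i\ge(m-v)\lambda_i$. This grid point has the form $s=(1-v/m)s^*+(v/m)s'$ with $s'\in\Sigma_L$ rational. By concavity,
$$t^*(s)\ge(1-v/m)\,t_0(s^*)\ge\theta.$$
So for each $(L,m)$ some run never halts. We have thus enumerated the non-halting machines, which is impossible. ∎

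### 4.2. Entropy evaluation

We next attach a part that can exchange its loops for entropy. For an integer $b\ge2$, let $R$ consist of $b$ sources, one middle node and $2b$ sinks. Link every source to the middle node and to every sink, and link the middle node to every sink. In setting III, forget the directions.

The total degrees $2b+1$, $3b$ and $b+1$ are distinct. Also $T(R)=2b^2$ and $E(R)=2b^2+3b$. Put
$$\omega=14b^2,\qquad C=2b^2\omega.$$
Let $\mathbf c$ be a network with all total degrees above $3b$ and normalised statistics $s$. Let $\mathbf c^+$ be its disjoint union with $\omega E(\mathbf c)$ copies of $R$.

**Lemma 4.** *(a) If $t^*(s)>t(\mathbf c)+C$, then $\sigma(\mathbf c^+)\ge1-2/b$.*

*(b) If $t^*(s)\le t(\mathbf c)+1$, then $\sigma_\delta(\mathbf c^+)\le2/b+O(\delta)$, with a constant depending on $\mathbf c^+$.*

*Proof.* Write $E_1=nE(\mathbf c)$ and $m=\omega E_1$. The prescribed number of links is $E_1+(2b^2+3b)m$, which lies between $2b^2m$ and $(2b^2+4b)m$.

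(a) Choose $\mathbf c'$ with normalised statistics $s$ and $t(\mathbf c')>t(\mathbf c)+C$. For all multiples $n$ of a fixed integer, some disjoint union of copies of $\mathbf c$ and $\mathbf c'$ has statistics $ns(\mathbf c)$ and exactly
$$[t(\mathbf c)+C]E_1=nT(\mathbf c^+)$$
loops. This part alone meets the loop constraint.

Divide the $m$ copies of $R$ into two equal groups, and keep only the links at their middle nodes. Join the sources of each group to the sinks of the other by any bipartite graph with degrees $2b$ and $b$. This restores the statistics and creates no loops. By the asymptotic enumeration of bipartite graphs with bounded degrees [14], there are at least $N^{2b^2m}e^{-O(N)}$ choices. Other values of $n$ are reached by adding a bounded number of copies of $\mathbf c^+$. Hence $\sigma(\mathbf c^+)\ge2b^2/(2b^2+4b)\ge1-2/b$.

(b) Let $G\in\mathcal G_{n,\delta}(\mathbf c^+)$, with $n$ large. Throughout, classes refer to degrees in $G$. Discard the nodes whose class does not occur in $\mathbf c^+$. In settings II and III, also discard links between class pairs that are not linked in $\mathbf c^+$. This affects $O(\delta N)$ nodes, links and loops. Let $G_1$ and $G_2$ be the remaining graphs on the classes of $\mathbf c$ and of $R$, respectively.

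By Lemma 1, $T(G_1)\le t^*(s)E_1+O(\delta N)$. At most $2E_1+O(\delta N)$ links join $G_1$ to $G_2$, and each lies in at most $3b$ loops. Therefore
$$T(G_2)\ge2b^2m-(6b+1)E_1-O(\delta N).\tag{4.4}$$

There are $m+O(\delta N)$ nodes in the middle class. Call one *intact* if its component in $G$ is a copy of $R$.

In settings I and II, the intermediate node of any loop in $G_2$ belongs to the middle class. Each such node is intermediate in at most $2b^2$ loops. If equality holds, its in-neighbours have out-degree at least $2b+1$ and its out-neighbours have in-degree at least $b+1$. They are then sources and sinks with no other links, so the node is intact.

In setting III, each triangle of $G_2$ contains exactly one middle node. A middle node with $i$ neighbours in the source class lies in at most
$$i(3b-i)=2b^2+b(i-b)-(i-b)^2$$
triangles of $G_2$. The prescribed correlations make the sum of the terms $b(i-b)$ equal to $O(\delta N)$. A node with $i=b$ that lies in $2b^2$ triangles is intact.

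In all three settings, each middle node that is not intact thus lowers the upper bound on $T(G_2)$ by at least one. By (4.4), there are at most $(6b+1)E_1+O(\delta N)$ such nodes.

Now delete from $G$ the source–sink links in the components of intact nodes. The result, together with the set of intact nodes, determines $G$. The number of links left is at most
$$E_1+3bm+2b^2(6b+1)E_1+O(\delta N)\le4bm+O(\delta N),$$
since $1+2b^2+12b^3\le14b^3=b\omega$. By (2.3), $|\mathcal G_{n,\delta}(\mathbf c^+)|\le e^{O(N)}N^{4bm+O(\delta N)}$, which proves (b). ∎

### 4.3. Proof of Theorem 1

Suppose the algorithm in Theorem 1 exists, and fix an integer $b\ge3/\varepsilon$. Take an input $(s,\theta)$ as in Theorem 3, with $k_{\min}=3b$ and $C$ as in section 4.2.

Enumerate all rational $\delta>0$ and all networks $\mathbf c$ with normalised statistics $s$ and $t(\mathbf c)<\theta-C$. Run the algorithm on all pairs $(\mathbf c^+,\delta)$ in parallel, and stop when one run halts.

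If $t^*(s)\ge\theta$, Lemma 4(a) gives $\sigma(\mathbf c^+)\ge1-\varepsilon$ for every enumerated network, so we never stop. If $t^*(s)<\theta-C$, the enumeration includes a network with $t(\mathbf c)\ge t^*(s)-1$. By Lemma 4(b), it has $\sigma_\delta(\mathbf c^+)\le\varepsilon$ for small $\delta$, so we stop. This contradicts Theorem 3. ∎

## 5. Nondirected graphs with controlled degree distribution and triangle density

### 5.1. Definition of the problem

In setting IV, let $\mathbf c$ have degree distribution $p(k)$, maximum degree $k_{\max}$ and $\tau$ triangles per node. We supply the triangles by cliques, using the highest degrees first.

Precisely, choose $k^*\ge2$ and $0\le q(k)\le p(k)$, with $q(k)=p(k)$ for $k>k^*$ and $q(k)=0$ for $k<k^*$, such that
$$\frac16\sum_k q(k)\,k(k-1)=\tau.\tag{5.1}$$
This is possible because a node of degree $k$ lies in at most $\binom k2$ triangles. Put $r(k)=p(k)-q(k)$ and $\bar r=\sum_k kr(k)$. In this section $E=nE(\mathbf c)$.

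### 5.2. Entropy evaluation

Suppose we choose $m_k$ components $K_{k+1}$ for each $k\ge2$, assign the remaining degrees, and pair the remaining half-links. Put $m_1=0$, $n_k=Np(k)-(k+1)m_k$ and $2E'=\sum_k kn_k$. After division by the number of orderings of the half-links at each node, the number of choices is
$$F(m)=\frac{N!\,(2E'-1)!!}{\prod_k m_k!\,[(k+1)!]^{m_k}\,n_k!\,(k!)^{n_k}}.$$
By Stirling's formula, there is a continuous function $f$ with
$$\log F(m)=\Big[E-\sum_k m_k\binom k2\Big]\log N+Nf(m/N)+O(\log N).\tag{5.2}$$
Put $m_k^*=Nq(k)/(k+1)$ and $Y_0=\sum_k m_k^*\binom k2$.

*Lower bound.* A random pairing with bounded degrees is simple and triangle-free with probability bounded away from zero, since its numbers of short cycles are asymptotically independent Poisson variables with bounded means [15, 16]. Hence
$$\log|\mathcal G_n(\mathbf c)|\ge(E-Y_0)\log N+Nf(m^*/N)-O(\log N).\tag{5.3}$$
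If the $m_k^*$ are not integers, we first set aside a bounded number of copies of $\mathbf c$.

*Upper bound.* We adapt the random ordering argument of [8]. Let $T_e$ and $T_i$ count the triangles at link $e$ and node $i$, and put
$$Y=\sum_e\frac{T_e}{T_e+2}.$$
Given an order of the nodes, call a link *redundant* if a common neighbour precedes both of its ends. In a random order the expected number of redundant links is $Y$, so some order has at least $Y$ of them.

Number the half-links at each node. The partner of a half-link in a redundant link is specified by three numbers, each at most $k_{\max}$. Two give the route through the common neighbour, and the third gives the half-link at the far end. The links on this route have an earlier first end, so such instructions can be resolved successively without knowing the order. Thus, for given degrees and an integer $y\ge0$, the number of graphs with $Y>y-1$ is at most
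$$\binom{2E}{2y}k_{\max}^{6y}\,\frac{(2E-2y-1)!!}{\prod_i k_i!}.\tag{5.4}$$
There are $e^{O(N)}$ degree sequences. Comparison with (5.3) shows that almost all graphs in the ensemble have $Y\le Y_0+O(N/\log N)$.

For $e=ij$ we have $T_e+2\le\min(k_i,k_j)+1$. Therefore
$$Y\ \ge\ \sum_{e=ij}\frac{T_e}{2}\Big(\frac1{k_i+1}+\frac1{k_j+1}\Big)=\sum_i\frac{T_i}{k_i+1}\ \ge\ Y_0.\tag{5.5}$$
The last step holds because $\sum_iT_i$ is fixed, so that the difference equals
$$\sum_{k_i<k^*}T_i\Big(\frac1{k_i+1}-\frac1{k^*+1}\Big)+\sum_{k_i>k^*}\Big[\binom{k_i}2-T_i\Big]\Big(\frac1{k^*+1}-\frac1{k_i+1}\Big).\tag{5.6}$$

In the first inequality of (5.5), a link loses at least a fixed positive amount unless $T_e=0$ or $T_e=k_i-1=k_j-1$. If a node lies in a triangle and all its links are of these two kinds, its component is a clique. In almost all graphs, therefore, all but $o(N)$ triangles lie in clique components. Equation (5.6) then gives $m_k=m_k^*+o(N)$ for $k\ne k^*$, and the triangle count gives the same for $k^*$.

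Fix such an $m$. A component $K_{k+1}$ contributes $\binom k2$ to $Y$. By (5.5), we may apply (5.4) to the rest of the graph with
$$y=\max\Big(0,\Big\lceil Y_0-\sum_k m_k\binom k2\Big\rceil\Big)=o(N).$$
Since $(2E'-2y-1)!!/(2E'-1)!!\le1/y!\le N^{-y}e^{o(N)}$, there are at most $F(m)N^{-y}e^{o(N)}$ such graphs. Summing over the polynomially many $m$ and using (5.2), we match (5.3) up to $o(N)$.

### 5.3. Final expression for the entropy

Writing out Stirling's formula at $m=m^*$ gives the following result, with $0\log0=0$.

**Theorem 4.** *For every fixed network $\mathbf c$ in setting IV, the entropy per node $S=N^{-1}\log|\mathcal G_n(\mathbf c)|$ is*
$$S=\log\frac Ne+\frac{\bar r}2\log\frac{N\bar r}e-\sum_k r(k)\log\frac{Nr(k)\,k!}e-\sum_k\frac{q(k)}{k+1}\log\frac{Nq(k)\,k!}e+o(1).\tag{5.7}$$

## 6. Tests and comparisons

### 6.1. Simple special cases

Write $\bar k$ for the mean degree. For $\tau=0$, equation (5.7) becomes
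$$S=\tfrac12\bar k\log(N\bar k/e)-\sum_kp(k)\log[p(k)\,k!]+o(1),$$
which is the formula of [1]. For $k$-regular graphs with a fraction $\phi$ of the maximal number of triangles, it gives $\sigma=1-\phi(k-1)/(k+1)$, in agreement with [8].

### 6.2. Directed versus nondirected networks

Without loops, the directed and nondirected formulae in [2] have the same structure. Table 1 shows that a loop count ends this similarity.

| Prescribed | Directed | Nondirected |
|---|---|---|
| degrees | explicit [2] | explicit [1] |
| degrees, correlations | explicit [2] | explicit [1] |
| degrees, loop density | **uncomputable** | explicit, equation (5.7) |
| degrees, correlations, loop density | **uncomputable** | **uncomputable** |

*Table 1. The entropy of tailored ensembles. Uncomputability is meant in the sense of Theorem 1.*

The difference comes from the graphs in which every path of length two closes. In the nondirected case these are unions of cliques, which exist for every rational, finitely supported degree distribution. In the directed case they are posets, whose degree distributions can encode the halting problem. Prescribed correlations bring the same difficulty to nondirected graphs, because through (4.2) they control an orientation.

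## 7. Discussion

We have shown that the formulae of [2] have no computable extension, valid for all networks, that includes the density of feed-forward loops. The failure occurs in the leading order, for ensembles that are nonempty by construction, and it extends to all approximations with worst-case error below $1/2$. Among the four settings considered, only nondirected graphs without prescribed correlations admit a general formula.

The hard networks are artificial. They are disconnected, and their degrees grow with the machine being encoded. We have not proved uncomputability under one fixed degree bound, nor shown that the entropy of any single network is an uncomputable number. We have also not treated directed cycles, or shown that the lower limit in (2.2) is a limit in settings I–III.

Formulae for restricted families, such as sparse regulatory networks with few loops, remain possible. Theorem 1 shows that any such formula needs hypotheses beyond a bounded degree distribution and a realisable loop count.

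## Appendix A. Recovering a poset from inflated degrees

Here we prove Lemma 3. By taking disjoint copies we may assume $N/L\to\infty$.

*Almost all* means all but $o(N)$ nodes. For numbers, $a\simeq a'$ means $a-a'=o(L)$. For sets, $A\approx A'$ means $|A\triangle A'|=o(L)$. Errors are uniform over the nodes concerned.

We repeatedly use Markov's inequality: nonnegative quantities with sum $o(NL)$ are $o(L)$ at almost all nodes. In particular, almost all nodes have $o(L)$ neighbours in any given set of $o(N)$ nodes. The number of steps below depends only on $k$.

### A.1. Reduction to an exact poset

Keep each node independently with probability $\pi=L^{-2/3}$. The expected number of surviving open paths on three distinct nodes is $O(NL\pi^3)=o(N\pi)$. The expected number of surviving reciprocal pairs is $O(N\pi^2)=o(N\pi)$.

Type proportions concentrate. By Chernoff's inequality, a sampled degree deviates from its mean by more than $(L\pi)^{2/3}$ with probability smaller than any power of $1/L$.

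Delete the nodes with such deviations, and the nodes of the surviving open paths and reciprocal pairs. For a suitable outcome, what remains is a poset satisfying the hypotheses on types and degrees, with $L\pi$ in place of $L$. We again call its size and scale $N$ and $L$.

Write $x^\uparrow$ and $x^\downarrow$ for the sets strictly above and below $x$. For every real $h$,
$$|\{y>x:k^{\rm out}(y)\ge h\}|\le\max(0,k^{\rm out}(x)-h).\tag{A.1}$$
Indeed, if $y$ is maximal in this set, then $y^\uparrow$ is disjoint from the set and contained in $x^\uparrow$.

Let $V^u_j$ be the set of nodes of types $(\cdot,u,j)$, and let $V^u=\bigcup_jV^u_j$. By (A.1) and (4.1), all but $o(NL)$ links go either from some $V^u_j$ to $V^u_{j'}$ with $j'>j$, or from some $V^u$ to $V^{u'}$ with $u'<u$.

### A.2. Construction of the blocks

We prove the following claim by downward induction on $u$.

*Almost all of $V^u$ is covered by disjoint blocks $B$ with $|B|\simeq ZL$. Each block has a set $U(B)$, with $|U(B)|\simeq ZuL$, such that $x^\uparrow\setminus V^u\approx U(B)$ for all $x\in B$.*

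Fix $u$, and write $V_j=V^u_j$ and $\ell_j=\ell_j(u)$. Then $|V_j|=\ell_j\mu+o(N)$, where $\mu=N\sum_dp(d,u)/Z$. If $\mu=0$ there is nothing to prove.

For $z\in V^u$, let $\mathcal B(z)$ be the set of blocks $B$ built for larger values of $u$ with $z\in U(B)$. By the induction hypothesis, almost all $z$ satisfy
$$z^\downarrow\setminus V^u\approx\bigcup_{B\in\mathcal B(z)}B.\tag{A.2}$$
In particular $|\mathcal B(z)|=O(1)$. If $z$ has type $(d,u,j)$, then (4.1) gives
$$|z^\downarrow\cap V^u|\simeq L\Big[Z\big(d-|\mathcal B(z)|\big)+\sum_{i<j}\ell_i\Big].\tag{A.3}$$
The left side is nonnegative and $\sum_{i<j}\ell_i<Z$, so $d\ge|\mathcal B(z)|$. Thus almost all nodes of $V_j$ have at least $L\sum_{i<j}\ell_i-o(L)$ nodes of $V^u$ below them.

By (A.1), almost all nodes of $V_j$ have at most $L\sum_{i>j}\ell_i+o(L)$ nodes of $V^u$ above them. When summed over nodes, this upper bound and the preceding lower bound both give
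$$\mu L(\ell_0\ell_1+\ell_0\ell_2+\ell_1\ell_2)+o(NL)$$
for the number of links inside $V^u$. Both are therefore tight at almost all nodes. In particular,
$$|\mathcal B(z)|=d\quad\text{for almost all }z\in V^u.\tag{A.4}$$

There are now $\mu L\ell_0\ell_1+o(NL)$ links from $V_0$ to $V_1$. By (A.1), almost every node of $V_0$ has at most $\ell_1L+o(L)$ of them, so this bound is tight too.

Put $J(x)=x^\uparrow\cap V_2$. We have shown that almost all nodes of $V^u$ are *regular*, meaning that they satisfy those of the following relations that apply to them:

- $|x^\uparrow\cap V_1|\simeq\ell_1L$ and $|J(x)|\simeq\ell_2L$, for $x\in V_0$;
- $|y^\downarrow\cap V_0|\simeq\ell_0L$ and $|J(y)|\simeq\ell_2L$, for $y\in V_1$;
- $|z^\downarrow\cap(V_0\cup V_1)|\simeq(\ell_0+\ell_1)L$, for $z\in V_2$;
- $|v^\uparrow\setminus V^u|\simeq ZuL$, for $v\in V^u$.

If $v<w$ are regular, transitivity and comparison of sizes give $v^\uparrow\setminus V^u\approx w^\uparrow\setminus V^u$. If both lie in $V_0\cup V_1$, they also give $J(v)\approx J(w)$.

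Call $v\in V_0\cup V_1$ *good* if it belongs to a pair $x<y$, with $x\in V_0$ and $y\in V_1$, of regular nodes that have $o(L)$ irregular neighbours in $V^u$. Almost all $v$ are good. For each good $v$ fix such a pair, and let $I(v)$ consist of the regular nodes in
$$(y^\downarrow\cap V_0)\cup(x^\uparrow\cap V_1).$$
Then $|I(v)|\simeq(\ell_0+\ell_1)L$, and $J(w)\approx J(v)$ for every $w\in I(v)$.

Consequently only $o(L^2)$ pairs in $I(v)\times J(v)$ are unlinked. There is therefore a subset $J'(v)\approx J(v)$ of $J(v)$ consisting of regular nodes $z$ with
$$z^\downarrow\cap(V_0\cup V_1)\approx I(v).\tag{A.5}$$
Put $B(v)=I(v)\cup J'(v)$ and $U(B(v))=v^\uparrow\setminus V^u$. These sets have the properties required of a single block.

If $B(v)$ and $B(v')$ meet, then $J(v)\approx J(v')$. This is immediate if $I(v)$ and $I(v')$ meet. If $J'(v)$ and $J'(v')$ meet, then (A.5) gives $I(v)\approx I(v')$, so those sets meet as well.

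Choose a maximal disjoint family of the sets $B(v)$. Every good node then lies below all but $o(L)$ nodes of the top part $J'$ of some chosen block. Counting links into that top part shows that one block accounts for at most $(\ell_0+\ell_1+o(1))L$ good nodes. Hence there are at least $\mu/L-o(N/L)$ chosen blocks. Being disjoint, they cover almost all of $V^u$. This completes the induction.

### A.3. The quotient poset

Write $d(z)$ for the first entry of the type of $z$. Consider the pairs $(w,z)\in I\times J'$ within the chosen blocks. For all but $o(NL)$ of them, $w<z$ and both nodes satisfy (A.2) and (A.4). Transitivity then gives $\mathcal B(w)\subseteq\mathcal B(z)$, and so $d(w)\le d(z)$.

The limiting distribution of $d$ is the same in all three layers of $V^u$. Hence the sum of $d(z)-d(w)$ over all the pairs is $o(NL)$. It follows that $\mathcal B(w)=\mathcal B(z)$ for all but $o(NL)$ pairs. We can therefore assign to each block $B$ a set $\mathcal B(B)$ of at most $k$ blocks, so that almost every node $z$ has $\mathcal B(z)=\mathcal B(B)$ for its own block $B$.

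Define a directed graph $H$ on the blocks by putting $B'\to B$ when $B'\in\mathcal B(B)$. By (A.2), the links of the poset between different sets $V^u$ agree with those indicated by $H$, apart from $o(NL)$ pairs of nodes.

Using (A.4) and $|U(B)|\simeq ZuL$, we see that all but $o(N/L)$ blocks have degrees $(d,u)$ in $H$, where $(d,u)$ is shared by the types of nearly all their nodes. The exceptional blocks carry $o(N/L)$ links of $H$, because the poset has degrees $O(L)$. Since all blocks have size $\simeq ZL$, the degree distribution of $H$ converges to $p$.

Finally, choose a uniformly random node from the top part $J'$ of each block. Any given pair of nodes is chosen with probability $O(L^{-2})$, and there are only $o(NL)$ links inside the sets $V^u_2$. For some choice, therefore, the induced subposet differs from $H$ in $o(N/L)$ links.

Delete the exceptional blocks and the ends of these differing links. What remains of $H$ is a poset with in- and out-degrees at most $k$. Only $o(N/L)$ nodes and links have been removed, so its degree distribution still converges to $p$. ∎

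## Appendix B. Completion of partial graphs

Here we prove Lemma 1. Add nodes until the node counts equal those in $(n+n_0)s$, and give each node its missing half-links. Since $s$ is balanced, these can be paired so as to supply exactly the missing link counts.

Call two new links of the same *kind* if they join the same pair of classes. In setting I, all links are of one kind. Each kind that occurs among the new links occurs at least $n_0$ times. Since degrees are bounded, we can choose $n_0$ so that every new link has another new link of its kind at distance at least three.

Exchanging corresponding ends of two such links preserves all counts. If one of them is a self-link, the exchange reduces the number of self-links, so we can first remove all of these. After that, suppose a new link joins a pair of nodes that another link also joins, in either direction. An exchange replaces it and its partner by links on two distinct, previously unlinked pairs. Repeating this step removes all such coincidences, and the original links are never changed. ∎
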